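# The price of line-independence in linear voltage control of AC islanded microgrids with small delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line-independent controllers stabilize an AC Islanded microGrid (ImG) whatever lines connect its Distributed Generation Units (DGUs). Without delay, the design of Tucci and Ferrari-Trecate can also make the output impedance of a DGU arbitrarily small. We show that any actuation delay $\tau>0$ rules this out. If a Linear Time-Invariant (LTI) controller stabilizes copies of a DGU over all dynamic RL lines, then its peak output impedance is at least $\sqrt{L/C}$, the characteristic impedance of the filter. The controller may have any order and need not make the DGU passive. If only lines with resistance-to-inductance ratio above $r$ must be covered, the least peak is
$$(1+o(1))\,\big(C/L+2C^2r/\tau\big)^{-1/2}\qquad(\tau\to0,\ r\tau\to0),$$
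provided that the filter has positive resistance and resonates above the network frequency. The matching controllers are finite-dimensional, have integral action, and allow plug-and-play operation of nonidentical DGUs.

## 1 Introduction

In an ImG, voltage and frequency are maintained by the local controllers of the converters. Since DGUs join and leave, one wants Plug-and-Play (PnP) designs that need little information about the network. The method of [2] uses the parameters of adjacent lines. Tucci and Ferrari-Trecate [1] removed this requirement. Their state-feedback design uses no line parameters, is always feasible, and stabilizes every network of quasi-stationary lines.

Later work falls into two groups. The first uses passivity, which extends the guarantee to dynamic lines [3, 4] and can be combined with $H_\infty$ specifications on the output impedance [5]. The second replaces passivity with weaker frequency-domain certificates [6, 7, 8]. For instance, [7] covers every topology whose $R/X$ ratios lie in a given range. These are sufficient conditions, and they leave open how much performance line-independence itself costs. Delay is known to destroy the passivity of common converter controllers [9], and delay limits have been derived for particular architectures [10]. We know of no earlier bound on the output impedance that covers all line-independent LTI controllers.

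In this paper, we determine the cost for small delays. Performance is measured by the peak $\|Z\|_\infty$ of the output impedance, which is the $L_2$ gain from the current drawn from a DGU to its voltage. For dynamic RL lines and LTI controllers, we obtain the following values.

| Delay | Lines to be covered | Infimum of $\Vert Z\Vert_\infty$ |
|---|---|---|
| $\tau=0$ | all | $0$, already with the gains of [1] |
| $\tau\to0$ | none | $O(\tau/C)$ |
| $\tau>0$ | all | at least $\sqrt{L/C}$, and tends to it as $\tau\to0$ |
| $\tau\to0,\ r\tau\to0$ | $R_{ij}/L_{ij}>r$ | $(1+o(1))(C/L+2C^2r/\tau)^{-1/2}$ |

The upper bounds in the last three rows assume a filter with positive resistance that resonates above the network frequency. Thus neither line-independence nor a vanishing delay is costly alone, but together they impose a floor set by the hardware. A known lower bound on line damping removes the floor, although only at the rate $\sqrt\tau$.

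The lower bound is a sum rule in the tradition of Bode and Fano [11, 12]. It borrows the idea of composing with an auxiliary analytic function [13], and it treats the delay as in Krein's continuation problem [14]. Classical sum rules need a passive impedance. Here $Z$ is a $2\times2$ matrix that need not be passive, and we use only a restriction on certain eigenvalues. The main step is to turn this restriction into a scalar positive real function without losing any constant. The two terms of our formula have analogues in robotics, where passivity limits the rendered stiffness in terms of a physical spring [15], or of damping divided by sampling time [16].

Section 2 gives the model. Section 3 presents the lower bound and the matching design, and Section 4 evaluates the formula. The two theorems are proved in the Appendix.

**Notation and basic definitions.** The open right half-plane is $\mathbb C_+$, and $\|Z\|_\infty=\sup_{\mathbb C_+}\|Z(s)\|$ with the spectral norm. Scalars added to matrices stand for multiples of $I$. A function is *real* if $F(\bar s)=\overline{F(s)}$. A real scalar function is *positive real* if it is analytic with $\operatorname{Re}F\ge0$ in $\mathbb C_+$. Equivalently,
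$$F(s)=b_0s+\int_{[0,\infty)}\frac{s}{s^2+\omega^2}\,d\sigma(\omega),\tag{1}$$
where $\sigma\ge0$, $\int(1+\omega^2)^{-1}d\sigma<\infty$, and $b_0=\lim_{s\to+\infty}F(s)/s\ge0$.

We use the following *minimum principle*. A harmonic function on a half-plane or quadrant is nonnegative if it is bounded below and has nonnegative lower limit at every finite boundary point.

Finally, let
$$w_*(x)=\tfrac12\big(x+\sqrt{x^2+4}\big).$$
This function maps $\overline{\mathbb C}_+$ homeomorphically onto $\{\operatorname{Re}w\ge0,\ |w|\ge1\}$ and satisfies $w_*=x+1/w_*$. One has $w_*(2\mathrm i\sin\vartheta)=e^{\mathrm i\vartheta}$ for $|\vartheta|\le\pi/2$, and $w_*$ is imaginary on the rest of the imaginary axis.

## 2 Microgrid model

We use the balanced three-phase circuit of [1] in a $dq$ frame rotating at $\omega_0>0$. Set
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P=sI+\omega_0J .$$
A DGU with filter parameters $L,C>0$ and $R\ge0$ obeys
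$$CPV=I_t-I_o,\qquad (LP+R)I_t=e^{-\tau P}u-V.\tag{2}$$
Here $V$ is the capacitor voltage, $I_t$ the filter current, $I_o$ the output current, and $u$ the converter command. The factor $e^{-\tau P}$ delays the three-phase command by $\tau$. With load currents $I_{Li}$, the DGUs are coupled by
$$(L_{ij}P+R_{ij})I_{ij}=V_i-V_j,\qquad I_{oi}=I_{Li}+\sum_{j\in\mathcal N_i}I_{ij},\tag{3}$$
where $R_{ij},L_{ij}>0$. The analysis in [1] takes $\tau=0$ and sets $s=0$ in (3). We keep the line dynamics, as in [3, 4, 5].

**Assumption 1.** The controller is $u=\mathcal K(s)[V^T,I_t^T,I_o^T,V_{ref}^T]^T$, where $\mathcal K$ is real, and is analytic and bounded in some right half-plane.

This includes all proper finite-dimensional controllers, stable or not, as well as predictors and output-current feedforward. The *output impedance* $Z$ is defined by $V=-ZI_o$ for $V_{ref}=0$.

For $r\ge0$, call a controller *$r$-line-independent* if the transfer matrix from load currents to voltages is in $H_\infty$ for every ImG made of copies of the controlled DGU and of lines with $R_{ij}>rL_{ij}$. A single DGU counts as an ImG. The case $r=0$ means that nothing is known about the lines.

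**Problem 1.** Find the infimum $\gamma(\tau,r)$ of $\|Z\|_\infty$ over the $r$-line-independent controllers satisfying Assumption 1.

Without delay, the answer is zero.

**Proposition 1.** *One has $\gamma(0,0)=0$, and the infimum is approached by gains satisfying the local Lyapunov conditions of [1].*

*Proof.* For $\alpha>0$, take $\dot v=V_{ref}-V$ and
$$u=(1-2LC\alpha^2)V+(R+\omega_0LJ-L\alpha)I_t+LC\alpha^3v .$$
Let $V_{ref}=0$ and $\tilde I=I_t-C\alpha^2v$. The function $C|V|^2+C\alpha^2|v|^2+|\tilde I|^2/(C\alpha^2)$ has the separable form required in [1], with $\bar\sigma=1$. Its derivative is $-2V^TI_o-2|\tilde I|^2/(C\alpha)$. Moreover,
$$(CZ)^{-1}=\alpha f(s/\alpha)I+\omega_0J,\qquad f(x)=x+\frac1x+\frac1{x+1}.$$
On $\overline{\mathbb C}_+\setminus\{0\}$ we have $\operatorname{Re}f>0$. Every ImG is therefore stable, by the real-part argument in the proof of Proposition 3 below. Since $f\to\infty$ at $0$ and at $\infty$, $|f|$ is bounded away from zero. Hence $\|Z\|_\infty=O(1/\alpha)$. ∎

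From now on $\tau>0$, and we write
$$a=\frac RL,\qquad \omega_f=\frac1{\sqrt{LC}},\qquad \Omega=\sqrt{\omega_f^2+\frac{2r}\tau}.$$

## 3 Limits and design of line-independent controllers

### 3.1 Necessary local conditions

The lower bound rests on two facts. Line-independence restricts the eigenvalues of a certain matrix, and the delay fixes the behavior of that matrix at infinity.

**Proposition 2.** *Let a controller satisfy Assumption 1 and be $r$-line-independent. Then*
$$X(s)=(P+r)\,(CZ(s))^{-1}$$
*is real and analytic in $\mathbb C_+$, and has no eigenvalue in $(-\infty,0]$. Furthermore, as $s\to+\infty$,*
$$X-X_0=O(se^{-\tau s}),\qquad X_0=(P+r)\big(P+\omega_f^2(P+a)^{-1}\big).\tag{4}$$

*Proof.* Let $Z_0=(CP+(LP+R)^{-1})^{-1}$. From (2),
$$V=-Z_0I_o+Z_0(LP+R)^{-1}e^{-\tau P}u.$$
As $s\to+\infty$, the loop gain tends to zero, so the closed-loop map from $I_o$ to $u$ stays bounded. Thus $Z-Z_0=O(s^{-2}e^{-\tau s})$. Since $sCZ_0\to I$, this gives (4).

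Now join two copies of the DGU by a line $Z_\ell=L_\ell P+R_\ell$, and apply opposite load currents. Up to sign, the resulting transfer matrix is $T=(I+2ZZ_\ell^{-1})^{-1}Z$. It is analytic in $\mathbb C_+$ by hypothesis, and
$$(I+2ZZ_\ell^{-1})(I-2TZ_\ell^{-1})=I.\tag{5}$$
Hence $\det(Z+\ell(P+r'))$ has no zeros in $\mathbb C_+$ for any $\ell>0$ and $r'>r$.

For $\ell\ge0$, the function $\det(Z+\ell(P+r))$ is a locally uniform limit of such determinants. Its behavior at $+\infty$ shows that it is not identically zero, so it has no zeros by Hurwitz's theorem. The case $\ell=0$ shows that $X$ is analytic and invertible. The cases $\ell>0$ exclude negative eigenvalues. ∎

**Theorem 1.** *Let $\tau>0$, and let a controller satisfy Assumption 1 and be $r$-line-independent.*

*(i) If $r=0$, then $\|Z\|_\infty\ge\sqrt{L/C}$.*

*(ii) If $r\ge0$ and $\tau\Omega\le1$, then*
$$\|Z\|_\infty\ge\frac{1-c\,\tau\Omega}{C\Omega},$$
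*where $c$ depends only on $a/\omega_f$ and $\omega_0/\omega_f$.*

The proof is in Appendix A. It uses line-independence only through Proposition 2, which gives the following extensions.

**Remark 1 (communication does not help).** Let two identical DGUs share one centralized controller, bounded as in Assumption 1. Let $Z_2\in H_\infty$ be their joint $4\times4$ impedance, and suppose that the pair is stable for every connecting line with $R_\ell>rL_\ell$. With $B=[I,-I]^T$, the matrix $Z=\frac12B^TZ_2B$ satisfies (4) and (5). Since $\|Z_2\|_\infty\ge\|Z\|_\infty$, both bounds hold for $Z_2$.

**Remark 2 (an unknown topology suffices).** Suppose that all lines are identical and known, with $R_\ell/L_\ell=r$, and that stability is required on all graphs, with no bound on size or degree. Each Laplacian eigenvalue $\Lambda>0$ gives (5) with $\Lambda$ in place of $2$. Cartesian products of paths and complete graphs have the eigenvalues $m+2-2\cos(\pi k/n)$, where $m=0,2,3,\dots$ and $0\le k<n$. These are dense in $(0,\infty)$. Hurwitz's theorem then gives Proposition 2, so (ii) still holds.

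### 3.2 Sufficient local conditions

For the design we identify $V$ with $V^d+\mathrm iV^q$, so that $P$ becomes $p=s+\mathrm i\omega_0$. A scalar transfer function with complex coefficients represents a real $2\times2$ one with the same $H_\infty$ norm. Consider the controller
$$u=-L\,z(p)\,I_t-k(s)\,(V-V_{ref}),\tag{6}$$
where $z$ and $k$ are proper rational functions, each realized minimally. From (2),
$$w:=\frac1{CZ}=p+\omega_f^2\,\frac{1+e^{-\tau p}k}{d},\qquad d(p)=p+a+e^{-\tau p}z(p).\tag{7}$$
We impose three conditions in $\operatorname{Re}p\ge0$.

- **(C1)** $z$ has no poles, $d$ has no zeros, and the only pole of $k$ is a simple pole at $s=0$.
- **(C2)** $\operatorname{Re}w>0$ if $|\operatorname{Im}p|\le2\omega_0$ and $s\neq0$.
- **(C3)** $\operatorname{Im}p\cdot\operatorname{Im}\big((p+r)w\big)>0$ if $|\operatorname{Im}p|\ge2\omega_0$.

They form a frequency-wise multiplier certificate of the kind used in [6, 7].

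**Proposition 3.** *Let every DGU of an ImG satisfy (C1)–(C3) with the same $r$, and let $R_{ij}>rL_{ij}$ for all lines. Filters and delays may differ between DGUs. Then the ImG is exponentially stable, and $V_i\to V_{ref,i}$ for constant references and load currents.*

*Proof.* The closed loop is a retarded delay equation. It suffices to exclude nonzero unforced solutions proportional to $e^{st}$ with $\operatorname{Re}s\ge0$ [17].

Let $s\ne0$. By (C1), all states are determined by the voltages. Multiplying the current balance at node $i$ by $\bar V_i$ and summing gives
$$\sum_iC_iw_i|V_i|^2+\sum_{\text{lines}}\frac{|V_i-V_j|^2}{R_{ij}+L_{ij}p}=0 .$$
If $|\operatorname{Im}p|\le2\omega_0$, take real parts. The line terms are nonnegative, so (C2) forces all $V_i=0$. Otherwise, multiply by $p+r$ and take imaginary parts. Since
$$\operatorname{Im}\frac{p+r}{R_{ij}+L_{ij}p}=\frac{(R_{ij}-rL_{ij})\operatorname{Im}p}{|R_{ij}+L_{ij}p|^2},$$
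(C3) forces all $V_i=0$.

Let $s=0$. A minimal realization of $k$ can be in equilibrium only if its input is zero, so all $V_i=0$. By (3) and (2), all currents and commands vanish. The controller states then vanish by (C1) and observability.

The same observation about $k$ gives $V_i=V_{ref,i}$ at the equilibrium produced by constant inputs. ∎

### 3.3 Design of local controllers

A semi-infinite ladder of shunt capacitors $C$ and series inductors $L$ has admittance $\sqrt{C/L}\,w_*(p/\omega_f)$; see [18]. The modulus of its impedance equals $\sqrt{L/C}$ throughout the passband and is smaller elsewhere. We therefore let the current feedback imitate the continuation of the physical filter into a ladder. When $r>0$, we add voltage feedback, which lowers the effective inductance at the expense of line damping. The next result supplies both blocks.

**Proposition 4.** *For every $\varepsilon>0$ there are stable real rational functions $\zeta$, strictly proper, and $\kappa$, proper, such that:*

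*(i) $\operatorname{Re}\zeta>0$ and $\big|x+\frac1{x+\zeta(x)}-w_*(x)\big|\le\varepsilon$ on $\overline{\mathbb C}_+$;*

*(ii) $\kappa(0)=1$, and $n(x)=e^{-x}\kappa(x)$ satisfies $\operatorname{Im}n(\mathrm i\xi)\ge-(\frac12+\varepsilon)\xi$ for $\xi\ge0$.*

*Proof.* (i) Let $q=1/w_*$, $\zeta_0=0$ and $\zeta_{m+1}=1/(x+\zeta_m)$. By induction, $\operatorname{Re}\zeta_m>0$ in $\mathbb C_+$ for $m\ge1$, and
$$\zeta_m=q\,\frac{1-(-q^2)^m}{1-(-q^2)^{m+1}}.$$
The function $q$ is uniformly continuous on $\overline{\mathbb C}_+$, and $\sup_{\operatorname{Re}x\ge\eta}|q|<1$ for each $\eta>0$. So $\zeta(x)=\zeta_m(x+\eta)$ approximates $q$ uniformly if $\eta$ is small and $m$ is then large. Since $x+q=w_*$ and $|w_*|\ge1$, the function $1/(x+\zeta)$ also approximates $q$ uniformly.

(ii) Put $\eta=\varepsilon/2$ and
$$\kappa_\eta(x)=\frac{(1+\eta)x}{1+\eta x-e^{-x}}.$$
We have $|e^x(1+\eta x)|>1$ on $\overline{\mathbb C}_+\setminus\{0\}$. Hence $\kappa_\eta$ is analytic on $\overline{\mathbb C}_+$, with $\kappa_\eta(0)=1$ and a finite limit at infinity, and
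$$\operatorname{Re}\frac{e^{-x}\kappa_\eta(x)}x=\operatorname{Re}\frac{1+\eta}{e^x(1+\eta x)-1}\ge-\frac{1+\eta}2 .$$
The function $(\kappa_\eta-1)(x+1)/x$ is real, analytic in $\mathbb C_+$, and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Polynomials are dense in the disc algebra, so this function is uniformly within $\eta$ of a real polynomial $\varrho$ in $1/(x+1)$. Then $\kappa=1+x\varrho/(x+1)$ satisfies $|\kappa-\kappa_\eta|\le\eta|x|$, which gives (ii). ∎

For small $\varepsilon$, set
$$\beta=\begin{cases}0&\text{if }2r/\tau\le\varepsilon\omega_f^2\quad\text{(case A)},\\[2pt](1-6\varepsilon)\dfrac{2r}{\tau\omega_f^2}&\text{otherwise}\quad\text{(case B)},\end{cases}\qquad \Omega_1^2=(1+\beta)\omega_f^2 .$$
The controller is (6) with
$$z(p)=\Omega_1\,\zeta(p/\Omega_1)-\frac{aM\Omega_1}{p+M\Omega_1},\qquad k(s)=\beta\,\kappa(\tau p)+k_I(s).\tag{8}$$
The large constant $M$ and the slow integral term $k_I$ are specified in Appendix B.

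**Assumption 2.** The filter satisfies $R>0$ and $\omega_f\ge\omega_0$.

**Theorem 2.** *Let Assumption 2 hold. For every $\varepsilon_0>0$ there is $\delta>0$, depending only on $\varepsilon_0$ and $a/\omega_f$, with the following property. Whenever $\tau\Omega\le\delta$, some controller (6), (8) satisfies (C1)–(C3) and*
$$\|Z\|_\infty\le\frac{1+\varepsilon_0}{C\Omega}.$$

The proof is in Appendix B. By Proposition 3, this controller is $r$-line-independent. Since $(\tau\Omega)^2=\tau^2\omega_f^2+2r\tau$, the two theorems solve Problem 1 for small delays.

**Corollary 1.** *For a fixed filter satisfying Assumption 2,*
$$\gamma(\tau,r)\,\sqrt{\frac CL+\frac{2C^2r}\tau}\ \longrightarrow\ 1\qquad\text{as }\tau\to0^+\text{ and }r\tau\to0 .$$
*In particular, $\gamma(\tau,0)\to\sqrt{L/C}$, whereas $\gamma(0,0)=0$.*

### 3.4 PnP operations

The controller of Theorem 2 depends on the filter and delay of its own DGU and on the common numbers $\omega_0$ and $r$. Proposition 3 places no condition on the graph. Such DGUs can therefore be added through any lines with $R_{ij}>rL_{ij}$, or removed, and no other controller has to change. For $r=0$ the design uses no line information, as in [1].

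## 4 Numerical example

Take $L=1.8$ mH and $C=25\ \mu$F. With no line information and any positive delay, Theorem 1 gives $\|Z\|_\infty\ge8.48$ ohms.

Suppose instead that all lines have $X/R<1$ at 50 Hz, so that $r=314\ \mathrm s^{-1}$. The leading term $1/(C\Omega)$ is then $6.8$, $4.3$ and $1.6$ ohms for $\tau=50$, $10$ and $1\ \mu$s. The corresponding values of $\tau/C$ are $2$, $0.4$ and $0.04$ ohms. A DGU that is never connected can reach $O(\tau/C)$, as Theorem 2 shows with $r=\delta^2/(4\tau)$. These figures evaluate the asymptotic formulas and are not simulation results.

## 5 Conclusions

With dynamic RL lines and any positive delay, no fully line-independent LTI controller brings the peak output impedance below $\sqrt{L/C}$. Under Assumption 2, this value and its refinement for damped lines are attained asymptotically for small delays. We have not determined the optimum when $\tau\Omega$ is of order one, and our bounds do not cover nonlinear or time-varying controllers.

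## Appendix A Proof of Theorem 1

Fix $g>0$. With principal branches, define
$$\Phi(\nu)=\nu+g\log\frac{\nu-g}{\nu+g},\qquad \varphi(\mu)=\Phi\big(\sqrt{\mu+g^2}\big),\qquad \chi(p)=\Phi\big(g\,w_*(p/g)\big).$$
The function $\Phi$ is analytic on $\mathbb C_+\setminus(0,g]$. Hence $\varphi$ is analytic on $\mathbb C\setminus(-\infty,0]$ and $\chi$ on $\mathbb C_+$. Both are real.

Define $U:(0,\infty)\to[0,\infty)$ by $U(\rho)=0$ for $\rho\ge2g$, and by
$$U(2g\sin\vartheta)=-\operatorname{Re}\Phi(ge^{\mathrm i\vartheta})=-g\big(\cos\vartheta+\log\tan\tfrac\vartheta2\big),\qquad0<\vartheta\le\tfrac\pi2 .$$
Since $dU/d\log\rho=-g\cos\vartheta$, the function $U$ is nonincreasing and convex in $\log\rho$.

**Proposition 5.**

*(i) $\operatorname{Re}\varphi(\mu)\ge-U(|\mu|/g)$ for $\mu\notin(-\infty,0]$.*

*(ii) The function $E(p)=\operatorname{Re}\chi(p)+U(|p|)-\operatorname{Re}p$ has a bounded continuous extension to $\overline{\mathbb C}_+$ that vanishes on the imaginary axis.*

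*Proof.* (i) Fix $|\mu|$. By symmetry, let $\theta=\arg\mu\in[0,\pi)$, and put $\nu=\sqrt{\mu+g^2}$. One computes $\mu\varphi'(\mu)=\frac12(\nu+g^2/\nu)$, so
$$\frac{\partial}{\partial\theta}\operatorname{Re}\varphi=-\tfrac12\operatorname{Im}\nu\,\Big(1-\frac{g^2}{|\nu|^2}\Big).$$
Here $\operatorname{Im}\nu\ge0$, and $|\nu|^2=|\mu+g^2|$ decreases with $\theta$.

If $|\mu|<2g^2$, the minimum is attained where $\nu=ge^{\mathrm i\vartheta}$. At that point $|\mu|=2g^2\sin\vartheta$, so the minimum equals $-U(|\mu|/g)$. If $|\mu|\ge2g^2$, then $\operatorname{Re}\varphi$ decreases to its limit as $\theta\to\pi$. This limit is zero because $\nu$ becomes imaginary.

(ii) The boundary values of $w_*$ give $\operatorname{Re}\chi(\mathrm i\omega)=-U(|\omega|)$ for $\omega\ne0$. As $p\to0$, both $\operatorname{Re}\chi(p)$ and $-U(|p|)$ equal $g+g\log(|p|/4g)+o(1)$. As $p\to\infty$, $\chi(p)-p\to0$. ∎

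With $X$ and $X_0$ from Proposition 2, the holomorphic functional calculus defines
$$F(s)=\tfrac12\operatorname{tr}\big[\varphi(X)-\chi(P)\big]\quad(s\in\mathbb C_+),\qquad F_0(s)=\tfrac12\operatorname{tr}\big[\varphi(X_0)-\chi(P)\big]\quad(s\text{ large}).$$
As $s\to+\infty$, both $X/s^2$ and $X_0/s^2$ tend to $I$, and $\varphi(s^2\mu)=O(s)$ for $|\mu-1|\le\frac12$. Cauchy's integral formula and (4) give
$$F-F_0=O(e^{-\tau s}).\tag{9}$$

Next we expand $F_0$. The eigenvalues of $P$ are $p_\pm=s\pm\mathrm i\omega_0$. For $p=p_\pm$, the arguments of $\Phi$ in the two terms of $F_0$ are
$$p+\frac r2+\frac{\omega_f^2+g^2-r^2/4}{2p}+O(p^{-2})\qquad\text{and}\qquad p+\frac{g^2}p+O(p^{-2}).$$
Both logarithmic terms equal $-2g^2/p+O(p^{-2})$. Therefore
$$F_0(s)=\sum_{j\ge0}c_js^{-j},\qquad c_0=\frac r2,\qquad c_1=\frac12\Big(\omega_f^2-g^2-\frac{r^2}4\Big).\tag{10}$$
Let $\Theta=\max(g,\omega_f,r,a,\omega_0)$. Outside a disc of radius $O(\Theta)$, each argument of $\Phi$ continues analytically and equals $s+O(\Theta)$, with absolute constants. So $F_0$ is analytic and $O(\Theta)$ there. By Cauchy's estimates, for an absolute constant $c_*$,
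$$|c_j|\le(c_*\Theta)^{j+1}.\tag{11}$$

**Proposition 6.** *Under the hypotheses of Theorem 1, if $\|CZ\|_\infty\le1/g$, then $F$ has the form (1) with $b_0=0$.*

*Proof.* We use Weyl's majorant theorem [19]. It states that if $f$ is nondecreasing and $f(e^t)$ is convex, then the sum of $f$ over the moduli of the eigenvalues of an invertible matrix is at most its sum over the singular values.

Apply it to $f(t)=U(1/(gt))$ and $X^{-1}=CZ(P+r)^{-1}$. The matrix $P+r$ is normal and $|p_\pm+r|\ge|p_\pm|$. So the ordered singular values of $X^{-1}$ are at most the ordered numbers $1/(g|p_\pm|)$. If $\mu_1,\mu_2$ are the eigenvalues of $X$, Proposition 5(i) gives
$$\operatorname{Re}\operatorname{tr}\varphi(X)\ge-U(|\mu_1|/g)-U(|\mu_2|/g)\ge-U(|p_+|)-U(|p_-|).$$
Hence
$$\operatorname{Re}\big(F(s)+s\big)\ge-\tfrac12\big(E(p_+)+E(p_-)\big).$$
By Proposition 5(ii) and the minimum principle, $F(s)+s$ is positive real. By (9) and (10), its coefficient $b_0$ equals $1$. Subtracting $s$ proves the claim. ∎

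*Proof of Theorem 1.* Let $0<g\le1/\|CZ\|_\infty$. By Proposition 6 and (10), $F/s^2$ and $F_0/s^2$ are the Laplace transforms of
$$\psi(t)=\int\frac{1-\cos\omega t}{\omega^2}\,d\sigma(\omega)\ge0\qquad\text{and}\qquad\psi_0(t)=\sum_{j\ge0}\frac{c_jt^{j+1}}{(j+1)!},$$
where the integrand is read as $t^2/2$ at $\omega=0$. Both functions are continuous and grow at most exponentially.

Consider the entire function $\int_0^\tau e^{s(\tau-t)}(\psi-\psi_0)(t)\,dt$, which has exponential type. It is bounded for $\operatorname{Re}s\le0$, and by (9) it is bounded on the positive real axis. By the Phragmén–Lindelöf theorem it is bounded everywhere. It is thus constant, and it tends to zero as $s\to-\infty$. Consequently,
$$\psi_0=\psi\ge0\quad\text{on }[0,\tau].\tag{12}$$

(i) If $r=0$, then $\psi_0(t)=\frac14(\omega_f^2-g^2)t^2+O(t^3)$. So (12) forces $g\le\omega_f$. Taking $g=1/\|CZ\|_\infty$ gives $\|Z\|_\infty\ge1/(C\omega_f)=\sqrt{L/C}$.

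(ii) Take $g=\min(1/\|CZ\|_\infty,\,2\Omega)$. Since $r\le\tau\Omega^2/2\le\Omega$, we have $\Theta\le\Omega\max(2,a/\omega_f,\omega_0/\omega_f)$. By (10)–(12),
$$0\le\frac{4\psi_0(\tau)}{\tau^2}\le\frac{2r}\tau+\omega_f^2-g^2+c\,\tau\Omega^3,$$
that is, $g^2\le\Omega^2(1+c\tau\Omega)$. If $c\tau\Omega\ge1$, there is nothing to prove. Otherwise $g<2\Omega$, so $g=1/\|CZ\|_\infty$, and the bound follows. ∎

## Appendix B Proof of Theorem 2

Fix $0<\varepsilon\le1/100$, and take $\zeta,\kappa$ from Proposition 4. In both cases, $(1-6\varepsilon)\Omega^2\le\Omega_1^2\le\Omega^2$.

Put $\bar a=a/\omega_f$, and choose the unit of time so that $\Omega_1=1$. Then
$$\omega_0\le\omega_f\le1,\qquad a\le\bar a,\qquad r\le\tau\le\delta .$$
In case A we have $a=\bar a$. In case B we have $\tau\le4r/\varepsilon$.

We choose constants $M$, $A$ and $\delta$ in this order, depending only on $\varepsilon$ and $\bar a$. The letter $K$ denotes constants that may depend on $\varepsilon$, $\bar a$ and $M$, but not on $A$ or $\delta$. All estimates are for $\operatorname{Re}p\ge0$. In Steps 1 and 2 we set $k_I=0$, so that (7) becomes
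$$w^0=p+y,\qquad y=\frac{N(\tau p)}{d(p)},\qquad N=\frac{1+\beta n}{1+\beta}.$$
Note that $|N|\le K$ and $|N'|\le K$. As $N(0)=1$, also $|N(x)-1|\le K|x|$.

**Step 1: the modulus.** Write $d=d_1+d_2$, where
$$d_1=p+\zeta+\frac{ap}{p+M},\qquad d_2=(e^{-\tau p}-1)z .$$
The ratio $|p+\zeta|/(1+|p|)$ is bounded away from zero, and $|ap/(p+M)|\le\bar a|p|/M$. For large $M$, therefore,
$$|d_1|\ge\frac{1+|p|}K,\qquad\Big|\frac1{d_1}-\frac1{p+\zeta}\Big|\le\varepsilon .$$
Since $|z|\le K/(1+|p|)$, we have $|d_2|\le K\tau$. For small $\delta$, it follows that
$$|d|\ge\frac{1+|p|}K,\qquad|y|\le\frac K{1+|p|},\qquad\Big|y-\frac1{d_1}\Big|\le K\tau,\qquad|w^0-w_*|\le3\varepsilon.\tag{13}$$

**Step 2: the phase.** Let $A\ge\max(M,4)$ be large. Since $\operatorname{Re}d_1\ge\operatorname{Re}\zeta>0$, (13) gives $\operatorname{Re}y\ge c_A>0$ for $|p|\le A$ and small $\delta$. Here $c_A$ does not depend on $\delta$. If $|p|\ge A$ and $|\operatorname{Im}p|\le2$, then $\operatorname{Re}p\ge2$ and $|y|\le1$. Thus
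$$\operatorname{Re}w^0\ge\min(c_A,1)\qquad\text{for }|\operatorname{Im}p|\le2\omega_0.\tag{14}$$

For $p=\mathrm i\omega$ with $\omega>0$, consider
$$Q(\omega)=\frac{\operatorname{Im}\big((p+r)w^0\big)}\omega=\operatorname{Re}y+r\Big(1+\frac{\operatorname{Im}y}\omega\Big).$$
Since $y(0)$ is real and $|y'|\le K$, we have $|\operatorname{Im}y|\le K\omega$. So $Q\ge c_A-K\tau\ge c_A/2$ for $\omega\le A$.

For $\omega\ge A$, (13) gives $|\operatorname{Im}y|/\omega\le\varepsilon$, and hence $Q\ge\operatorname{Re}y+(1-\varepsilon)r$. We treat the two cases separately.

*Case A.* Here $y=1/d$, and
$$\operatorname{Re}d\ge\frac{\bar a\,\omega^2}{\omega^2+M^2}-K\tau\ge\frac{\bar a}4 .$$
So $Q\ge\bar a/(K\omega^2)$.

*Case B.* Write
$$\operatorname{Re}y=\frac{\operatorname{Re}N\operatorname{Re}d}{|d|^2}+\frac{\operatorname{Im}N\operatorname{Im}d}{|d|^2}.$$
We have $0\le\operatorname{Re}d_1\le K$, $\operatorname{Re}N\ge-K\tau\omega$ and $|N||d_2|\le K\tau$. The first term is therefore at least $-K\tau/A$. Because $\tau\le4r/\varepsilon$, this is at least $-\varepsilon r$ for large $A$.

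Since $|d-\mathrm i\omega|\le K$, large $A$ also gives $0<\operatorname{Im}d/|d|^2\le(1+\varepsilon)/\omega$. Moreover, $\beta/(1+\beta)=\beta\omega_f^2=(1-6\varepsilon)2r/\tau$. Proposition 4(ii) then yields
$$\operatorname{Im}N(\mathrm i\tau\omega)\ge-(1-6\varepsilon)(1+2\varepsilon)\,r\omega .$$
So the second term is at least $-(1-3\varepsilon)r$, and $Q\ge\varepsilon r>0$.

In both cases there is $c'>0$, possibly depending on all parameters, such that $Q\ge c'/(1+\omega^2)$ for all $\omega>0$. Consider the harmonic function $\operatorname{Im}\big[(p+r)w^0+c'/(p+1)\big]$ in the first quadrant. It is nonnegative on the imaginary axis and zero on the real axis. It is bounded below, because $(p+r)y$ is bounded and $\operatorname{Im}(p^2+rp)\ge0$. By the minimum principle and conjugate symmetry,
$$\frac{\operatorname{Im}\big((p+r)w^0\big)}{\operatorname{Im}p}\ge\frac{c'}{|p+1|^2}\qquad\text{for }\operatorname{Im}p\ne0.\tag{15}$$

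**Step 3: integral action.** All previous parameters are now fixed. Let $w_1=w^0(\mathrm i\omega_0)$. By (13), $w_1$ is within $3\varepsilon$ of $e^{\mathrm i\vartheta}$, where $\vartheta=\arcsin(\omega_0/2)\le\pi/6$. So $\operatorname{Re}w_1\ge0.83$ and $1-3\varepsilon\le|w_1|\le1.03$. Put
$$h(x)=\frac{w_1}{x+1}+\frac\varepsilon{2x}.$$
We claim that, on $\overline{\mathbb C}_+\setminus\{0\}$,
$$\operatorname{Re}(w_1+h)\ge\tfrac12,\qquad|w_1+h|\ge1-4\varepsilon.\tag{16}$$
Since $|1/(x+1)-\frac12|\le\frac12$, the real part is at least $\frac32\operatorname{Re}w_1-\frac12|w_1|\ge\frac12$. If $|x|\le\frac12$, then $|1/(x+1)-1|\le\frac12$, and the real part is at least $2\operatorname{Re}w_1-\frac12|w_1|\ge1$. If $|x|\ge\frac12$, the modulus is at least $|w_1|-\varepsilon$. This proves (16).

For small $\lambda>0$, define
$$k_I(s)=\frac{e^{\mathrm i\omega_0\tau}\,d(\mathrm i\omega_0)}{\omega_f^2\,(1+s)}\;h(s/\lambda).$$
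Then (C1) holds by (13). By (7), $w=w^0+\Delta$, where
$$\Delta=b(s)\,h(s/\lambda),\qquad b(s)=\frac{e^{-\tau s}\,d(\mathrm i\omega_0)}{(1+s)\,d(p)}.$$
With constants independent of $\lambda$, we have $b-1=O(|s|)$, $b=O((1+|s|)^{-2})$ and $h(s/\lambda)=O(\lambda/|s|)$. Therefore
$$w=\begin{cases}w_1+h(s/\lambda)+O(\sqrt\lambda)&\text{if }0<|s|\le\sqrt\lambda,\\ w^0+O(\sqrt\lambda)&\text{if }|s|\ge\sqrt\lambda.\end{cases}$$
For small $\lambda$, (13), (14) and (16) give (C2) and $|w|\ge1-5\varepsilon$.

If $|\operatorname{Im}p|\ge2\omega_0$, then $|s|\ge|p|/2$, so $(p+r)\Delta=O(\lambda/|p|^2)$. By (15), (C3) holds for small $\lambda$.

Returning to the original units,
$$\|Z\|_\infty\le\frac1{(1-5\varepsilon)\,C\Omega_1}\le\frac1{(1-5\varepsilon)\sqrt{1-6\varepsilon}\;C\Omega}.$$
Choosing $\varepsilon$ small in terms of $\varepsilon_0$ completes the proof. ∎
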